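# Optimal Karhunen–Loève Truncation Rates for Channel Interfaces in a Bayesian Reservoir Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mondal and Wei bound the posterior error caused by truncating the Karhunen–Loève (K-L) expansion of a channel boundary by the square root of the eigenvalue tail. We ask how far this exponent can be raised. We consider planar single-phase Darcy flow with a constant log-normal permeability in each facies. The interfaces are periodic stationary Gaussian processes with eigenvalues of order $j^{-1-2H}$, conditioned to lie in disjoint bands. When the total flow rate is observed and $M$ frequencies are kept, the total variation error is, up to a factor $M^{o(1)}$, equal to $M^{-2H}$ for $H\le 1/2$, to $M^{-1}$ for $1/2\le H\le 1$, and to $M^{-H}$ for $H\ge1$. Thus the square root is optimal exactly when $H\ge1$. For the marginal posterior of the retained parameters, the last rate becomes $M^{1-2H}$ and the others are unchanged. For water-cut data with linear transport, we prove lower bounds only. At $H=1$, they rule out any bound, valid for all data, with an exponent above $1/2$.

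**Keywords:** Bayesian inverse problem; Karhunen–Loève expansion; rough interface; lower bound; laminate; corner singularity

## 1. Introduction

Flow in a fluvial reservoir is organized by its channels, so their boundaries are among the most important unknowns in subsurface characterization. A Bayesian treatment places a prior on these boundaries and conditions it on flow data [1,2]. Mondal and Wei [1] displace the boundaries by a Gaussian pseudo-velocity and keep its leading K-L modes. Under a priori regularity assumptions on the flow, their Theorem 2 bounds the resulting error in posterior expectations by $C(\sum_{j>M}\lambda_j)^{1/2}$.

There is reason to hope for more. For log-normal coefficients without interfaces, posterior truncation errors were estimated in [3], and weak truncation errors can have twice the strong order [4,5]. For random geometries, the usual tools are shape derivatives [6] and smooth domain mappings. The closest truncation result we know concerns Bayesian shape inversion for the Poisson equation [7]. It gives the upper bound $M^{1-2/p}$ when the parameters are bounded and the Lipschitz norms of the modes are $p$-summable with $p<1$. For eigenvalues $j^{-1-2H}$, this corresponds to $M^{2-2H+o(1)}$ and requires $H>3/2$.

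In this article, we determine the exact exponents for every $H>0$ in a channel model with constant facies permeabilities and flow-rate data. The order doubles only for $H\le1/2$. Between $H=1/2$ and $H=1$, additional smoothness does not improve the rate. For $H\ge1$, the exponent of [1] is optimal.

We do not use the estimates or the regularity assumptions of [1]. In particular, the proof there bounds the squared $L_2$ distance between facies indicators by the squared displacement, although it is proportional to the displacement itself.

Our lower bounds have two sources. The first is a bias from the omitted roughness, which we detect through the weak-contrast expansion [8]. Related expansions for rough interfaces appear in [9]. The second is a corner singularity [10] where an interface meets the inflow boundary.

For the upper bound with $H<1$, we use that a rough graph resembles a vertical laminate at small scales. This argument borrows from the regularity theory of laminates [11,12], the commutator identity of [13], and the use of oscillatory integrals to measure the irregularity of a path [14].

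Section 2 describes the model. Section 3 states the results and proves the upper bounds, with the main estimate for rough interfaces deferred to Appendix A. Section 4 proves the lower bounds.

## 2. Flow Model, Parameterization, and the Bayesian Inverse Problem

### 2.1. Flow Model

We use the boundary value problem of [1, Appendix A]. On $\Omega=(0,1)^2$, the pressure solves $\nabla\cdot(k\nabla p)=0$, with $p=1$ at $x=0$, $p=0$ at $x=1$, and no flow through $y=0,1$. Put $u=1-p$ and $v=k\nabla u$. The total flow rate is

$$Q=\int_\Omega k|\nabla u|^2=\min\Big\{\int_\Omega k|\nabla u'|^2:\ u'|_{x=0}=0,\ u'|_{x=1}=1\Big\}.\tag{1}$$

Water is injected into an oil-filled reservoir and transported by $S_t+v\cdot\nabla S=0$. Let $\psi$ be the stream function, with $\psi_y=v_1$ and $\psi_x=-v_2$. It takes values in $[0,Q]$ and equals $0$ and $Q$ on the lower and upper walls.

Since $u+i\psi$ is quasiregular and nonconstant, $\nabla\psi\ne0$ almost everywhere [15]. Hence the image of area under $\psi$ has a density $\mathcal T$. By the coarea formula, $\mathcal T(\xi)$ is the time of flight along $\{\psi=\xi\}$. The water-cut is

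$$F(t)=Q^{-1}\,|\{\xi\in(0,Q):\mathcal T(\xi)\le t\}|.$$

### 2.2. Parameterization of the Channel

Let $k=k_0+(k_1-k_0)\chi$, where $\chi$ is the indicator of $\{h_1(x)<y<h_2(x)\}$. The pair $\theta=(\log k_0,\log k_1)$ is a nondegenerate Gaussian vector. The interfaces are $h_1=\frac14+w_1$ and $h_2=\frac34+w_2$, with

$$w_i(x)=\sqrt{\lambda_0}\,\alpha_{i0}+\sum_{j\ge1}\sqrt{2\lambda_j}\,(\alpha_{ij}\cos2\pi jx+\alpha_{i,-j}\sin2\pi jx),\qquad \lambda_j\asymp(1+j)^{-1-2H}.$$

The $\alpha_{ij}$ are independent standard Gaussians, independent of $\theta$. This includes the periodic Matérn processes of smoothness $H>0$.

A tilde denotes a quantity computed from the modes $|j|\le M$ only. We put $g=w-\tilde w$ and

$$\varepsilon^2=\operatorname{Var}g_i(x)=2\sum_{j>M}\lambda_j\asymp M^{-2H}.$$

The *retained parameters* are $\theta$ and the $\alpha_{ij}$ with $|j|\le M$. We write $\mathbb E$ for Gaussian expectation, $\mathbb E_M$ for expectation given the retained parameters, and $\|w\|=\max_i\|w_i\|_\infty$.

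### 2.3. The Bayesian Inverse Problem

The prior $\pi_0$ is the Gaussian measure conditioned on $\mathcal A=\{\|w\|\le1/8\}$, which keeps the interfaces ordered and inside $\Omega$. The full and truncated posteriors are $\pi\propto G\pi_0$ and $\tilde\pi\propto\tilde G\pi_0$. The likelihood is one of

$$G=\exp\big(-(Q_{obs}-Q)^2/\sigma_f^2\big),\tag{2}$$

$$G=\exp\Big(-\sigma_f^{-2}\int_0^T(F_{obs}-F)^2dt\Big).\tag{3}$$

The cumulative-production likelihood of [1, Appendix A] has the form (2) when $S\equiv1$.

The posterior error is

$$e_M=\sup_{|f|\le1}|E_\pi f-E_{\tilde\pi}f|.$$

Let $e_M^{\rm r}\le e_M$ be the same supremum over functions of the retained parameters. With $Z=\mathbb E[1_{\mathcal A}G]$, we have

$$e_M=\mathbb E\big|1_{\mathcal A}(G/Z-\tilde G/\tilde Z)\big|,\qquad e_M^{\rm r}=\mathbb E\big|\mathbb E_M[1_{\mathcal A}(G/Z-\tilde G/\tilde Z)]\big|.\tag{4}$$

Both $Z$ and $\tilde Z$ are bounded below uniformly in $M$, because $Q$ lies between $k_0$ and $k_1$ and $0\le F\le1$.

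## 3. Posterior Error Introduced by Interface Truncation

Define

$$\rho=\begin{cases}2H,&0<H\le1/2,\\ 1,&1/2\le H\le1,\\ 2H-1,&H\ge1.\end{cases}$$

**Theorem 1.** *Consider the model of Section 2 with likelihood (2), for any fixed $Q_{obs}\in\mathbb R$ and $\sigma_f>0$. Then, as $M\to\infty$,*

$$e_M^{\rm r}=M^{-\rho+o(1)},\qquad e_M=\begin{cases}M^{-\rho+o(1)},&H\le1,\\ M^{-H+o(1)},&H\ge1.\end{cases}$$

**Theorem 2.** *Consider likelihood (3), with fixed $T,\sigma_f>0$ and $F_{obs}\in L_2(0,T)$. For any constants $c_1\ne c_2$, the errors for the data $F_{obs}+c_1$ and $F_{obs}+c_2$ satisfy*

$$e_M(F_{obs}+c_1)+e_M(F_{obs}+c_2)\ge M^{-\rho-o(1)}.$$

Call $\gamma$ *admissible* if every bounded $f$ has a constant $C_f$ with $|E_\pi f-E_{\tilde\pi}f|\le C_f(\sum_{j>M}\lambda_j)^\gamma$ for all $M$. By the uniform boundedness principle, this is equivalent to $e_M=O(M^{-2H\gamma})$. The theorems therefore have the following consequence.

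**Corollary 1.** *For flow-rate data, the supremum of the admissible exponents is $1$ for $H\le1/2$, is $1/(2H)$ for $1/2\le H\le1$, and is $1/2$ for $H\ge1$. For water-cut data $F_{obs}+c$, it is at most $\rho/(2H)$ for all but at most one $c$. This bound equals $1/2$ at $H=1$.*

Throughout, $M$ is large. The symbol $\lesssim$ hides a constant, and $\lessapprox$ hides a deterministic factor $M^{o(1)}$. *Negligible* means smaller than every negative power of $M$. We use standard facts about Gaussian measures from [16].

Put $K=\max(2,k_0^{\pm1},k_1^{\pm1})$. Let $\mathcal G$ be the event

$$K\le e^{(\log M)^{2/3}},\qquad \|g\|\le M^{-H}\log M,$$

where for $H>1$ we also require $\|g'\|\le M^{1-H}\log M$ and $\|\tilde w'\|\le\log M$. The frequencies in $(J,2J]$ contribute $O(J^{-H}\sqrt{\log J})$ to the expected supremum norm, and $J$ times as much for the derivative. Gaussian concentration thus shows that $\mathcal G^c$ has negligible probability.

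We extend $Q$ to functions $\chi$ with values in $[0,1]$ by using in (1) the permeability tensor of a vertical laminate:

$$\operatorname{diag}(1/a,b),\qquad a=\frac{1-\chi}{k_0}+\frac\chi{k_1},\qquad b=(1-\chi)k_0+\chi k_1.\tag{5}$$

**Lemma 1.** *Let $w$ be continuous with $\|w\|\le1/7$, and let $\Sigma_\tau=\{\min_i|y-h_i(x)|\le\tau\}$, where $\tau\le1/100$.*

*(a) If $0\le\chi'\le1$ and $\chi'=\chi$ outside $\Sigma_\tau$, then $|Q(\chi')-Q(\chi)|\lesssim K\tau$.*

*(b) Let $B\ge1$ and $\|w'\|\le B$, and let $g$ be any perturbation with $M\|g\|+\|g'\|\le BM^{1-H}$. If $B^2M^{1-H}$ is sufficiently small, then*

$$|Q(w+g)-Q(w)-\ell(g)|\le K^CB^4M^{1-2H}/|k_1-k_0|.$$

*Here $\ell(g)=\int_\Omega k\,\nabla\Psi\cdot\Theta(u)$ is linear in $g$, with*

$$\Psi=\sum_ig_i(x)(1-M|y-h_i(x)|)_+,\qquad \Theta(u)=(-2u_xu_y,\ u_x^2-u_y^2).$$

**Proof.** (a) Filling $\Sigma_\tau$ with one facies or the other gives a widened and a narrowed channel. By (1), $Q(\chi')$ lies between their flow rates. Each is the image of the original channel under a piecewise linear change of $y$ with slope $1+O(\tau)$, which translates the bands $|y-\frac14|\le\frac17$ and $|y-\frac34|\le\frac17$. Such a change multiplies energies by $1+O(\tau)$, and $Q\le K$.

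(b) If $Q'$ is the flow rate for a symmetric positive tensor $k\mathsf M$, then

$$\int k(I-\mathsf M^{-1})\nabla u\cdot\nabla u\le Q'-Q\le\int k(\mathsf M-I)\nabla u\cdot\nabla u.\tag{6}$$

The right inequality follows by testing with $u$. The left follows by completing the square, since $\int k\nabla u\cdot\nabla u'=Q$ for every competitor $u'$. Applying (6) to the two fillings in (a) gives

$$\int_{\Sigma_\tau}|\nabla u|^2\le K^C\tau/|k_1-k_0|.\tag{7}$$

The map $(x,y)\mapsto(x,y+\Psi)$ carries the original channel to the perturbed one. It pulls the permeability back to $k\mathsf M$, where

$$\mathsf M=\begin{pmatrix}1+\Psi_y&-\Psi_x\\-\Psi_x&(1+\Psi_x^2)/(1+\Psi_y)\end{pmatrix}.$$

Both outer terms of (6) equal $\ell(g)+O(\int k|\nabla\Psi|^2|\nabla u|^2)$. Now use $|\nabla\Psi|\lesssim B^2M^{1-H}$ and (7) with $\tau=1/M$. $\square$

**Proof of the upper bounds in Theorem 1.** The likelihood (2) and its first two derivatives in $Q$ are bounded. By (4),

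$$e_M\lesssim\mathbb E[1_{\mathcal A}|G-\tilde G|],\qquad e_M^{\rm r}\lesssim\mathbb E\big|\mathbb E_M[1_{\mathcal A}(G-\tilde G)]\big|.$$

Lemma 1(a) gives $e_M\lessapprox M^{-H}$ for every $H$. For $H<1$, Theorem A1 gives $e_M\lessapprox M^{-\rho}$.

It remains to bound $e_M^{\rm r}$ for $H>1$. Let $\tilde{\mathcal A}=\{\|\tilde w\|\le1/8\}$. Integrating over the constant modes $\alpha_{i0}$ shows that $\mathbb P(|\|\tilde w\|-1/8|\le t)\lesssim t$. Hence replacing $\mathcal A$ by $\tilde{\mathcal A}\cap\mathcal G$ costs $\lessapprox M^{-H}\cdot M^{-H}$.

The new event is invariant under $g\mapsto-g$. We expand about $\tilde w$ by Lemma 1(b) and average over $\pm g$. The linear term cancels, leaving

$$e_M^{\rm r}\lessapprox M^{-2H}+\mathbb E\big[1_{\mathcal G}\min(1,M^{1-2H}/|k_1-k_0|)\big]\lessapprox M^{1-2H}.$$

The last step holds because $|k_1-k_0|\ge|\log(k_1/k_0)|/K$ and $\log(k_1/k_0)$ has a bounded density. $\square$

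## 4. Lower Bounds for the Posterior Error

### 4.1. Bias from the Omitted Roughness

Extend $\chi$ evenly in both variables to the torus $(\mathbb R/2\mathbb Z)^2$, with normalized measure. Extend $u-x$ oddly in $x$ and evenly in $y$. For $m\ne0$ and ordered interfaces inside $\Omega$, the coefficient of $e^{i\pi(nx+my)}$ in $\chi$ is

$$\hat\chi(n,m)=\frac1{\pi m}\int_0^1\cos(\pi nx)\,[\sin\pi mh_2(x)-\sin\pi mh_1(x)]\,dx.\tag{8}$$

Let $z=k_1/k_0-1$, and let $\Gamma$ be the orthogonal projection onto periodic gradients. The pressure equation reads $\nabla u=(1,0)-z\Gamma(\chi\nabla u)$. Its Neumann series, together with $Q=\int ku_x$, gives $Q=k_0\sum_{j\ge0}q_jz^j$ for $|z|<1$. Here $|q_j|\le1$, $q_0=1$, $q_1=\int\chi$, and

$$q_2=q_1^2-q_1+\mathcal E,\qquad \mathcal E=\sum_{m\ne0,\,n}\frac{m^2}{n^2+m^2}|\hat\chi(n,m)|^2.$$

Put $\Delta=\mathbb E_M[\tilde q_2-q_2]$.

**Lemma 2.** $\mathbb E[1_{\{\|\tilde w\|\le1/10\}}|\Delta|]\gtrsim M^{-\rho}/\log^2M$.

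**Proof.** Suppose $\|\tilde w\|\le1/10$. Outside the negligible event $\|g\|>1/40$, formula (8) applies. Also $q_1=\tilde q_1$, since $\int g_i=0$.

The Neumann Green function of $-\partial_x^2+\pi^2m^2$ on $(0,1)$ is

$$N_m(x,x')=\sum_{n\in\mathbb Z}\frac{\cos\pi nx\cos\pi nx'}{\pi^2(n^2+m^2)}=\frac1{2\pi m}\sum_{l\in\mathbb Z,\pm}e^{-\pi m|x\pm x'+2l|},$$

and $\iint N_m=(\pi m)^{-2}$. By (8),

$$\mathcal E=\sum_{i,j}(-1)^{i+j}\iint\big[\mathcal K(h_i(x)-h_j(x'))-\mathcal K(h_i(x)+h_j(x'))\big]dx\,dx',$$

where

$$\mathcal K(t)=\sum_{m\ge1}N_m\cos\pi mt=-\frac1{2\pi}\sum_{l,\pm}\log\big|1-e^{-\pi|x\pm x'+2l|+i\pi t}\big|.$$

Except in the two terms containing $h_i(x)-h_i(x')$, the argument of $\mathcal K$ stays at distance at least $1/4$ from $2\mathbb Z$, so $\mathcal K''$ is bounded. By Taylor's formula and the symmetry of $g$, these regular terms contribute $O(\varepsilon^2)$ to $\Delta$. Averaging the two singular terms exactly gives

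$$\Delta=\Delta_0(\tilde w_1)+\Delta_0(\tilde w_2)+O(\varepsilon^2),\tag{9}$$

$$\Delta_0(W)=\sum_{m\ge1}\iint N_m\,\big(1-e^{-\pi^2m^2\varsigma^2/2}\big)\cos X(W)\,dx\,dx'.$$

Here $X(W)=\pi m(W(x)-W(x'))$ and $\varsigma^2=8\sum_{j>M}\lambda_j\sin^2\pi j(x-x')$. For $1/M\le r\le1/2$, we have $\sum_{M<j\le2M}\sin^2\pi jr\ge M/4$. Hence $\varsigma^2\asymp\varepsilon^2$ when $1/M\le|x-x'|\le1/2$.

We remove the oscillation of the cosine by testing against a measure with nonnegative Fourier transform. Fix $\beta\le1/10$, and let $W,W'$ be independent copies of $\tilde w_1$. By Anderson's inequality,

$$\mathsf p:=\mathbb P(\|W\|\le\beta/2)\ge\mathbb P(\|w_1\|\le\beta/2)>0.$$

Let $\nu$ be the unnormalized distribution of $(W-W')/\sqrt2$ on the event $\|W\|,\|W'\|\le\beta/2$. It has mass $\mathsf p^2$, is supported in the ball of radius $1/10$, and is dominated by the law of $\tilde w_1$. Moreover,

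$$\int\cos X\,d\nu=\big|\mathbb E[e^{iX(W)/\sqrt2};\ \|W\|\le\beta/2]\big|^2\ge0.\tag{10}$$

This quantity is at least $\mathsf p^2/4$ if either $\pi m\beta\le1$ or $\mathbb EX^2\le2\mathsf p$. By (10), we may discard any range of $(m,x,x')$ when bounding $\int\Delta_0\,d\nu$ from below.

If $H\le1/2$, keep $m\le1/(\pi\beta)$ and $1/M\le|x-x'|\le1/2$. For large $M$, each such $m$ contributes at least $c\mathsf p^2\varepsilon^2$, with $c$ independent of $\beta$. Thus (9) yields

$$\int\Delta\,d(\nu\otimes\nu)\ge\mathsf p^4\varepsilon^2(c'/\beta-C),$$

and it suffices to fix $\beta$ small.

If $H>1/2$, keep $1/M\le|x-x'|\le2/M$ and $m\le m_*=M^{\min(H,1)}/\log M$. In this range, $N_m\gtrsim1/m$, $m\varepsilon\lesssim1$, and

$$\mathbb EX^2\lesssim m^2M^{-2}\sum_{j\le M}j^2\lambda_j\to0.$$

Therefore

$$\int\Delta_0\,d\nu\gtrsim M^{-1}\varepsilon^2\sum_{m\le m_*}m\asymp M^{-\rho}/\log^2M.$$

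Since $\rho<2H$, this dominates the remainder in (9). $\square$

Fix $\delta>0$ and a nondegenerate compact interval $I\subset(0,\infty)$. Let

$$\mathcal Z=\{\|\tilde w\|\le1/10,\ k_0\in I,\ |z|\le M^{-\delta}\}.$$

**Lemma 3.** *For $\|\tilde w\|\le1/10$ and $k_0\in I$, let $Y(\tilde w,k_0,z)$ be holomorphic and uniformly bounded in $|z|<1/4$. Suppose its coefficient $Y_2$ of $z^2$ satisfies $|Y_2|\gtrsim|\Delta|$ up to a negligible error. Then*

$$\inf_{c\in\mathbb R}\mathbb E[1_{\mathcal Z}|Y-c|]\ge M^{-\rho-4\delta}.$$

**Proof.** Equivalence of norms on polynomials of degree at most $d$, applied to the Taylor polynomial of $Y-c$, gives for small $t$

$$\int_{-t}^t|Y-c|\,dz\ge c_d\,t^3|Y_2|-C_d\,t^{d+2}.$$

Take $t=M^{-\delta}$ and $d$ large. The density of $(k_0,z)$ is bounded below near $I\times\{0\}$, so Lemma 2 applies. $\square$

**Proof that $e_M^{\rm r}\ge M^{-\rho-o(1)}$ in Theorem 1.** Choose $I$ not containing $Q_{obs}$. On $\mathcal Z$, the conditional probability of $\mathcal A^c$ is negligible and $\tilde G\gtrsim1$. Up to a negligible error, (4) gives

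$$e_M^{\rm r}\gtrsim\mathbb E[1_{\mathcal Z}|Y-Z/\tilde Z|],\qquad Y=\mathbb E_M[G/\tilde G].$$

Since $q_1=\tilde q_1$ outside a negligible event, $Y_2=2\sigma_f^{-2}k_0(k_0-Q_{obs})\Delta$ up to a negligible error. Apply Lemma 3 and let $\delta\downarrow0$. $\square$

**Proof of Theorem 2.** The exponents in (3) are uniformly bounded. Hence (4) gives

$$e_M\gtrsim\mathbb E\big[1_{\mathcal A}|\log(G/\tilde G)-\log(Z/\tilde Z)|\big].$$

Subtracting the expressions inside the absolute value for the two data sets cancels the terms quadratic in $F$ and $\tilde F$. For some bounded constant $c$, we obtain

$$e_M(F_{obs}+c_1)+e_M(F_{obs}+c_2)\gtrsim\mathbb E\Big[1_{\mathcal A}\Big|\int_0^T(\tilde F-F)\,dt-c\Big|\Big].\tag{11}$$

Since $\int_0^Q\mathcal T\,d\xi=1$,

$$\int_0^T(1-F)\,dt=\frac1Q-\frac1Q\int_0^Q(\mathcal T-T)_+\,d\xi.$$

Integration along vertical lines shows that $\psi$ maps the signed measure $v_1\,dx\,dy$ to Lebesgue measure on $(0,Q)$. Thus $\mathcal T-T$ is the density of the image of $(1-Tv_1)\,dx\,dy$. Taking $k_0\in I=[2/T,3/T]$, we get, for each fixed $d\ge2$ and small $z$,

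$$\int_0^Q(\mathcal T-T)_+\le\int_\Omega(1-Tv_1)_+\le C_d\int_\Omega|v_1/k_0-1|^d\le C_d'|z|^d.$$

The last inequality uses the Neumann series in $L_d$, where $\Gamma$ is bounded.

On $\mathcal Z$, the integral in (11) therefore equals $1/Q-1/\tilde Q$ up to a negligible error. Apply Jensen's inequality, and then Lemma 3 to $Y=\mathbb E_M[1/Q-1/\tilde Q]$. Its coefficient $Y_2$ is $\Delta/k_0$ up to a negligible error. $\square$

### 4.2. Fluctuations at the Inflow Boundary

We complete Theorem 1 by showing that $M^{H+\delta}e_M\to\infty$ for $H>1$ and every $\delta>0$.

**Proof.** *Step 1: corner exponents.* The interfaces are $C^1$ almost surely. Let $P=(0,h_1(0))$, and write $h_1'(0)=-\cot\vartheta_0$ with $0<\vartheta_0<\pi$. Use polar coordinates $(r,\vartheta)$ at $P$, measuring $\vartheta$ from the downward direction. The rescaled permeability tends to $k_0$ for $\vartheta<\vartheta_0$ and to $k_1$ for $\vartheta>\vartheta_0$. The limiting half-plane Dirichlet problem has the positive solution

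$$u_0=r^\kappa\frac{\sin\kappa\vartheta}{\sin\kappa\vartheta_0}\quad(\vartheta<\vartheta_0),\qquad u_0=r^\kappa\frac{\sin\kappa(\pi-\vartheta)}{\sin\kappa(\pi-\vartheta_0)}\quad(\vartheta>\vartheta_0),$$

where $\kappa$ is the first positive root of

$$k_0\cot\kappa\vartheta_0+k_1\cot\kappa(\pi-\vartheta_0)=0.$$

Suppose $k_1>k_0$ and $\vartheta_0<\pi/2$. The left side is decreasing, and its signs at $1/2$ and $1$ show that $1/2<\kappa<1$. At $(1,h_1(1))$, periodicity interchanges the two angles, so the corresponding exponent for $1-u$ is $\kappa'>1$.

As $k_1/k_0\to\infty$ and then $\vartheta_0\to0$, we have $\kappa\to1/2$. The law of $w_1$ has full support among periodic $C^1$ functions. Hence the following event has positive probability:

$$\mathcal B=\{\|w\|<1/8,\ \ k_1>k_0>Q_{obs},\ \ \vartheta_0<\pi/2,\ \ 2\kappa<\min(H,1+\delta)\}.$$

Fix a realization in $\mathcal B$. Constants in the next two steps may depend on it.

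*Step 2: blow-up.* We use two facts from [17] about positive solutions of a symmetric uniformly elliptic divergence-form equation that vanish on the flat side of a half-disc. On a smaller half-disc, each solution is bounded by a constant times its value at an interior reference point. Also, the quotient of two solutions is comparable there to its value at that point. By scaling, positive solutions on a half-plane with zero boundary values are unique up to a factor.

Put $\mu(r)=u(P+(r,0))$. These facts and the inequalities of Harnack and Caccioppoli give, for small $r$,

$$\mu(2r)\asymp\mu(r),\qquad \int_{\Omega\cap B(P,r)}|\nabla u|^2\lesssim\mu(r)^2.\tag{12}$$

Every subsequential limit of $u(P+r\,\cdot)/\mu(r)$ as $r\to0$ is a positive solution of the limiting problem, and so equals $u_0/u_0(1,0)$. The convergence is locally uniform by Hölder regularity. It is strong in $H^1_{loc}$ up to the boundary, by Caccioppoli's inequality and the almost everywhere convergence of the coefficients. In particular, $\mu(2r)/\mu(r)\to2^\kappa$, so $\mu(r)=r^{\kappa+o(1)}$. The same argument applies at the other corner with $\kappa'$.

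*Step 3: a perturbation in the omitted modes.* Choose an even Schwartz function $\phi\ne0$ whose Fourier transform is nonnegative and supported in $1<|\xi|<2$. Perturb $w_1$ by

$$g_M(x)=M^{-H}\sum_{l\in\mathbb Z}\phi(M(x+l))=M^{-H-1}\sum_j\hat\phi(j/M)e^{2\pi ijx}.$$

This changes only omitted modes, and its Cameron–Martin norm is bounded in $M$.

Split $\ell(g_M)$ at $x=1/2$ and rescale by $M$ at each corner. By (12), the rescaled energies grow at most polynomially, while $\phi$ decays rapidly. Step 2 thus gives

$$\ell(g_M)=M^{1-H}\mu(1/M)^2\big(u_0(1,0)^{-2}\mathcal I+o(1)\big)+O(M^{1-H-2\kappa'+o(1)}),$$

where $\mathcal I=\int_{x>0}k\nabla\Psi_0\cdot\Theta(u_0)$ and $\Psi_0=\phi(x)(1-|y-h_1'(0)x|)_+$.

The field $\Theta(u_0)$ is divergence free in each sector and tangent to $x=0$. Integration by parts leaves no term at the origin, because $\kappa>1/2$. Let $n$ be the upward normal to the interface and $\partial_t$ the tangential derivative. The jump of $k\Theta\cdot n$, lower side minus upper side, is

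$$-n_y(k_1-k_0)\Big[(\partial_tu_0)^2+\frac{(k\partial_nu_0)^2}{k_0k_1}\Big].$$

Consequently, for some $c,c'>0$,

$$\mathcal I=-c\int_0^\infty\phi(x)x^{2\kappa-2}dx=-c'\int\hat\phi(\xi)|\xi|^{1-2\kappa}d\xi\ne0.$$

Since $2\kappa<H$, the remainder in Lemma 1(b) is of smaller order. Hence

$$|Q(w+g_M)-Q(w)|=M^{1-H-2\kappa+o(1)}.$$

As $Q>Q_{obs}$, the likelihood changes by the same order.

*Step 4.* Let $X_M=M^{H+\delta}1_{\mathcal A}(G/Z-\tilde G/\tilde Z)$. Suppose $\mathbb E|X_M|=M^{H+\delta}e_M$ is bounded along a subsequence. Then $X_M(w)$ is tight along it. So is $X_M(w+g_M)$, because the Cameron–Martin densities are bounded in $L_2$. But the shift leaves $\tilde G$ unchanged, so by Step 3 the difference of these two variables diverges on $\mathcal B$. This is a contradiction. $\square$

## 5. Conclusions

For the channel model with flow-rate data, we determined the exponent of the posterior truncation error at every Matérn smoothness. The square-root bound of [1] can be improved by a power exactly when $H<1$. Even for the retained parameters, a bound proportional to the eigenvalue tail fails for every $H>1/2$.

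The rates are asymptotic and leave a factor $M^{o(1)}$ undetermined. The lower bounds use the full support of the log-normal prior: small contrasts in Section 4.1 and large contrasts in Section 4.2. Section 4.2 also exploits unbounded pressure gradients, which occur with positive probability here but are excluded by assumption in [1]. We have not proved matching upper bounds for the water-cut, nor treated saturation-dependent mobility.

## Appendix A

Here $H<1$, and we estimate $Q-\tilde Q$ on $\mathcal A\cap\mathcal G$, working on the torus of Section 4.1. Put $s=\min(1,1/(2H))$, so that $\rho=2Hs\le1$. Fix $0<\delta<(s-1/2)/2$, and set

$$\tau=M^{-1+\delta},\qquad \eta=M^{-\delta(1-H)/12},\qquad D_tf(x,y)=f(x,y+t)-f(x,y).$$

Let $\chi_\tau$ be the convolution of $\chi$ in $y$ with a standard even, nonnegative mollifier supported in $[-\tau,\tau]$. By Lemma 1(a), this changes $Q$ by $\lessapprox\tau$.

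Let $u$ now be the solution for $\chi_\tau$, with coefficients (5), and put $U=(u_x/a,u_y)$. Then

$$\partial_xU=\partial_y(AU),\qquad A=\begin{pmatrix}0&-b\\a&0\end{pmatrix}.\tag{A1}$$

Note that $A$ is affine in $\chi_\tau$. We have $\|U\|_2\lessapprox1$. Difference quotients in $y$ show that all $\partial_y^jU$ and $\partial_x\partial_y^jU$ lie in $L_2$. Thus $U$ is continuous, and its norms below are finite.

Testing the two pressure equations with $u-\tilde u$ gives

$$Q(\chi_\tau)-Q(\tilde\chi_\tau)=(k_1-k_0)\int(\chi_\tau-\tilde\chi_\tau)\Big(\frac{U_1\tilde U_1}{k_0k_1}+U_2\tilde U_2\Big).\tag{A2}$$

Lemmas A1–A4 apply equally to the truncated quantities. The first says that the medium is locally close to a vertical laminate.

**Lemma A1.** *Outside a negligible event, for all $|t|\le r\le M^{-\delta}$ and all horizontal segments $I$ of length $r$,*

$$r^{-1}\int_I|D_t\chi_\tau|\,dx\lesssim\eta_r:=\min(\eta,r/\tau).$$

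**Proof.** The bound $r/\tau$ follows from mollification, and it suffices when $r\le M^{-1+\delta/2}$. For larger $r$, it is enough to prove

$$|\{x\in I:|W(x)-y_0|\le r\}|\lesssim\eta r$$

for $W=w_i,\tilde w_i$, intervals $I\subset[0,1]$ of length $r$, and $|y_0|\le1$.

Put $J=r^{-1}\eta^{-5}\le M/2$ and $l=\eta J^{-H}\ge r$, and consider

$$Y=r^{-1}\int_I(2-|W-y_0|/l)_+\,dx.$$

Given the modes up to $J$, the standard deviation of $W(x)$ is $\gtrsim J^{-H}$. So $Y$ has conditional mean $O(\eta)$. As a function of the remaining Gaussian coefficients, $Y$ has Lipschitz constant $\lesssim r^{-1/2}l^{-1}J^{-1/2-H}=\eta^{3/2}$. Concentration gives $\mathbb P(Y>C\eta)\le e^{-c/\eta}$. A union bound over a grid of mesh $M^{-3}$ in $(r,I,y_0)$ finishes the proof. $\square$

We discard this negligible event from now on.

**Lemma A2.** *Let $A$ be as in (A1) for any measurable $0\le\chi\le1$, and let $f\in L_2$. The equation $\partial_xV-\partial_y(AV)=\partial_yf$ has a solution with $\|V\|_2\le K^C\|f\|_2$. Any $L_2$ solution with zero vertical means satisfies $\|V\|_2\le K^C\|\partial_yf\|_{H^{-1}}$.*

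**Proof.** For existence, put $V=((\varphi_x-f_2)/a,\varphi_y)$. The second equation then holds, and the first is solved for $\varphi$ by Lax–Milgram.

For the second claim, solve a Poisson equation to write $\partial_yf=\partial_xX+\partial_yX'$. Here $X$ has zero vertical means and $\|X\|_2+\|X'\|_2\lesssim\|\partial_yf\|_{H^{-1}}$. The fields $W=V-X$ and $Y=AV+X'$ satisfy $\partial_xW=\partial_yY$. Parseval's identity therefore gives $\int(W_1Y_2-W_2Y_1)=0$. The part quadratic in $V$ is $\int(aV_1^2+bV_2^2)$, and Cauchy–Schwarz bounds the rest. $\square$

**Lemma A3.** $\|U\|_\infty\lessapprox M^\delta$.

**Proof.** We follow the comparison method of [11,12], keeping track of $K$. Let $B_r$ be the square of side $r\le M^{-\delta}$ centered at $(x_0,y_0)$, and put $\bar A(x)=A(x,y_0)$. By Lemmas A1 and A2, the equation with coefficient $\bar A$ and $f=1_{B_r}(A-\bar A)U$ has a solution $V$ with

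$$r^{-1}\|V\|_2\le K^C\eta_r^{1/2}\|U\|_\infty.$$

For any constant vector $c$, the field $W=U-V-c$ solves $\partial_xW=\bar A\partial_yW$ in $B_r$. After mollifying in $y$, we have

$$\partial_xW_2\,\partial_yW_1-\partial_xW_1\,\partial_yW_2=\bar a(\partial_yW_1)^2+\bar b(\partial_yW_2)^2.$$

The left side is a divergence, so multiplication by a squared cutoff yields Caccioppoli's inequality. The same holds for each $\partial_y^jW$. We thus control $\partial_y^jW$ and $\partial_x\partial_y^jW$ in $L_2(B_{r/2})$ for $j\le2$. Sobolev's inequality in each variable and the equation give

$$\|\nabla W\|_{L_\infty(B_{r/2})}\le K^Cr^{-2}\|W\|_{L_2(B_r)}.$$

Let $\operatorname{osc}(r)$ be the root mean square oscillation of $U$ on $B_r$. For $\beta\le1/2$, we have shown that

$$\operatorname{osc}(\beta r)\le K^C\big(\beta\operatorname{osc}(r)+\beta^{-1}\eta_r^{1/2}\|U\|_\infty\big).$$

Choose $\beta=K^{-C}/2$ and sum over $r=\beta^jM^{-\delta}$, $j\ge0$. Means over consecutive squares differ by at most $\beta^{-1}\operatorname{osc}(r)$, and $\sum_r\eta_r^{1/2}\lesssim\eta^{1/2}\log M$. Hence

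$$|U(x_0,y_0)|\lessapprox M^\delta+\eta^{1/2}\|U\|_\infty.$$

Take the supremum and absorb the last term. $\square$

For $L=2,4,8,\dots$, let $P_L$ project onto the vertical frequencies $L\le|m|<2L$, and let $P_1$ project onto $|m|<2$. Define

$$\|f\|_{L,\pm}^2=\sum_{n,m}(1+|n|/L)^{\pm1}|\hat f(n,m)|^2,\qquad \omega(L)=L^{\delta-s}+M^{(H-1)/2}L^{-1/2-\delta},$$

$$\|f\|_*=\sup_L\frac{\|P_Lf\|_{L,+}}{\omega(L)},\qquad \Xi=1+\sup_L\frac{\|P_L\chi_\tau\|_{L,-}+\|P_L\tilde\chi_\tau\|_{L,-}}{\omega(L)}.$$

The function $L^{1-\delta}\omega(L)$ is nondecreasing, and $L^{1/2+\delta}\omega(L)$ is nonincreasing. Summing separately over the blocks below and above $L$ gives

$$\|D_tf\|_{L,+}\lesssim(1+L|t|)\,\omega(L)\|f\|_*,\qquad \|f\|_{1,+}\lesssim\|f\|_*.\tag{A3}$$

The difference-quotient form of the $H^{1/2}$ norm in $x$, and duality for the minus sign, give

$$\|ff'\|_{L,+}\lesssim\|f\|_\infty\|f'\|_{L,+}+\|f'\|_\infty\|f\|_{L,+},\tag{A4}$$

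$$\|ff'\|_{L,\pm}\lesssim(\|f\|_\infty+L^{-1}\|\partial_xf\|_\infty)\|f'\|_{L,\pm}.\tag{A5}$$

On horizontal segments of length $1/L$, use Hölder's inequality, Lemma A1 and the embedding $H^{1/2}\subset L_4$. This yields

$$\|(D_tA)f\|_2\lessapprox\eta^{1/4}(1+L|t|)\|f\|_{L,+}\qquad(L\ge M^\delta).\tag{A6}$$

**Lemma A4.** *We have $\|U\|_*\lessapprox M^\delta\Xi$ and $\|U_i\tilde U_i\|_*\lessapprox M^{2\delta}\Xi$ for $i=1,2$.*

**Proof.** Let $S_L$ be vertical convolution with $\phi_L(t)=L\phi(Lt)$. Choose the even Schwartz function $\phi$ so that the multiplier is $1$ for $|m|\le L/4$ and $0$ for $|m|\ge L/2$. Put $R_L=1-S_L=-\int\phi_L(t)D_t\,dt$. By (A1), $\|\partial_xS_LU\|_\infty\lessapprox L\|U\|_\infty$. Thus Lemma A3 and (A5) give

$$\|f\,S_LU\|_{L',\pm}\lessapprox M^\delta\|f\|_{L',\pm}\qquad(L'\ge L/4).\tag{A7}$$

Let $L\ge M^\delta$. Expanding the products, as in [13], gives

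$$\partial_xR_LU-\partial_y(AR_LU)=\partial_y\big(AS_LU-S_L(AU)\big)=\partial_y\Big(\mathcal N+\sum_{L'\ge L/4}f_{L'}\Big),\tag{A8}$$

where

$$\mathcal N=(R_LA)R_LU-\int\phi_L(t)(D_tA)D_tU\,dt,\qquad f_{L'}=(R_LP_{L'}A)S_LU.$$

By (A3), (A6) and (A7),

$$\|\mathcal N\|_2\lessapprox\eta^{1/4}\omega(L)\|U\|_*,\qquad \|f_{L'}\|_{L',-}\lessapprox M^\delta\Xi\,\omega(L').$$

The vertical frequencies of $f_{L'}$ are at most $4L'$, so $\|\partial_yf_{L'}\|_{H^{-1}}\lesssim\|f_{L'}\|_{L',-}$. Lemma A2 now yields

$$\|R_LU\|_2\lessapprox\omega(L)Y,\qquad Y=M^\delta\Xi+\eta^{1/4}\|U\|_*.$$

Apply $P_L$ to (A8). We have $P_LR_L=P_L$, and only $L'\le2L$ contributes. Hence $L^{-1}\|\partial_xP_LU\|_{L,-}\lessapprox\omega(L)Y$. Since $\|f\|_{L,+}\lesssim\|f\|_2+L^{-1}\|\partial_xf\|_{L,-}$, it follows that $\|P_LU\|_{L,+}\lessapprox\omega(L)Y$.

For $L<M^\delta$, (A1) directly gives $\|P_LU\|_{L,+}\lessapprox1\le M^\delta\omega(L)$. Thus $\|U\|_*\lessapprox Y$, and absorption proves the first claim.

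For $L\ge2$ and $t=1/(2L)$, we have $\|P_Lf\|_{L,+}\lesssim\|D_tf\|_{L,+}$. Write

$$D_t(U_i\tilde U_i)=U_iD_t\tilde U_i+\tilde U_i(\cdot,\cdot+t)D_tU_i.$$

Split each undifferenced factor into its $S_L$ and $R_L$ parts, and use (A7) and (A4), respectively. By (A3), each term is $\lessapprox M^{2\delta}\Xi\,\omega(L)$. The case $L=1$ follows from (A3) and (A4). $\square$

It remains to estimate the geometric factors. Put $\omega_0(L)=L^{-s}+M^{(H-1)/2}L^{-1/2}$ and $\Lambda_L=(1+L/M)^{-2}\log(ML)$.

**Lemma A5.** *With expectations restricted to $\mathcal A\cap\mathcal G$,*

$$\mathbb E\|P_L\chi_\tau\|_{L,-}^2+\mathbb E\|P_L\tilde\chi_\tau\|_{L,-}^2\lesssim\Lambda_L\,\omega_0(L)^2,$$

$$\mathbb E\|P_L(\chi_\tau-\tilde\chi_\tau)\|_{L,-}^2\lesssim\Lambda_L\,M^{-2\rho}\omega_0(L)^{-2}.$$

**Proof.** In view of (8), consider $J=\int_0^1\cos(\pi nx)e^{i\pi mw_1(x)}dx$ for $m\ge1$, under the unrestricted Gaussian law. The second interface is treated identically.

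At distance $r\le1/2$, the increments of $w_1$ and $\tilde w_1$ have variance

$$\gtrsim r^2\sum_{j\le\min(M,1/(2r))}j^2\lambda_j\gtrsim\min(r^{2H},r^2M^{2-2H}).$$

Integrating their characteristic functions gives

$$\mathbb E|J|^2+\mathbb E|\tilde J|^2\lesssim m^{-1/H}+M^{H-1}m^{-1}\lesssim\omega_0(m)^2.\tag{A9}$$

We claim that

$$\mathbb E|J-\tilde J|^2\lesssim M^{-2\rho}\omega_0(m)^{-2}.\tag{A10}$$

For $m>M^H$, this follows from (A9), because $\omega_0(m)^2\lesssim M^{-\rho}$.

For $m\le M^H$, we have $\omega_0(m)\asymp m^{-s}$. Stationarity gives $\mathbb E_MJ=e^{-\pi^2m^2\varepsilon^2/2}\tilde J$. The Gaussian Poincaré inequality and Bessel's inequality bound the conditional variance by $Cm^2M^{-1-2H}$. Therefore

$$\omega_0(m)^2\,\mathbb E|J-\tilde J|^2\lesssim m^{2-2s}M^{-1-2H}+m^{4-4s}M^{-4H}\le M^{-1-\rho}+M^{-2\rho},$$

which proves (A10).

Now sum over $n$ with weight $(1+|n|/L)^{-1}$. The range $|n|\le(ML)^2$ multiplies (A9) and (A10) by $O(L\log(ML))$. Since $\sum_n|J|^2\le1$, the remaining range contributes $O(L(ML)^{-2})$, which is no larger. Summing the factor $m^{-2}$ from (8) over the block gives $O(1/L)$. Mollification supplies the factor $(1+L/M)^{-2}$.

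Finally, $m=0$ contributes $O(1)$ to the first estimate. In the second, its coefficients are $\int_0^1\cos(\pi nx)(g_2-g_1)\,dx$. These have variance $\lesssim M^{-1-2H}\le M^{-2\rho}$ and are summed in the same way. $\square$

**Theorem A1.** *If $H<1$, then $\mathbb E[1_{\mathcal A\cap\mathcal G}|Q-\tilde Q|]\le M^{-\rho+o(1)}$.*

**Proof.** By (A2), Lemma A4 and the duality of the norms $\|\cdot\|_{L,\pm}$,

$$|Q-\tilde Q|\lessapprox\tau+M^{2\delta}\,\Xi\sum_L\omega(L)\|P_L(\chi_\tau-\tilde\chi_\tau)\|_{L,-}.$$

We have $L^{-\delta}\le\omega(L)/\omega_0(L)\le L^\delta$. By Lemma A5, the root mean square of $\Xi$ on $\mathcal A\cap\mathcal G$ is $\lessapprox M^\delta$, and that of the sum is $\lessapprox M^{\delta-\rho}$. Cauchy–Schwarz bounds the expectation by $M^{-\rho+4\delta+o(1)}$. Let $\delta\downarrow0$. $\square$
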